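\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\barf}{\bar f}
\newcommand{\tilf}{\tilde f}
\newcommand{\barA}{\bar A}
\newcommand{\xiI}{\xi^{I}}
\newcommand{\xiII}{\xi^{I\!I}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of Convergence and Optimal Rate\\ for Quasi-Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-stochastic approximation (QSA) replaces the random noise of the Robbins--Monro algorithm by a deterministic signal. Bernstein, Chen, Colombino, Dall'Anese, Mehta and Meyn proved that QSA converges under Lipschitz and Lyapunov conditions. For linear models with sufficiently large gain, they also proved that the error decays at rate $1/t$ and, after scaling, couples with the integrated noise. This paper gives short proofs of both theorems, with the original assumptions and error exponents.

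Convergence is deduced from one scalar inequality, with no preliminary proof that the trajectory is bounded. The coupling formula is obtained by differentiating one auxiliary linear equation twice.
\end{abstract}

\section{Introduction and Framework}

Many problems in optimization and reinforcement learning call for a root $\theta^*$ of a function $\barf\colon\R^d\to\R^d$ that can only be observed through perturbed values $f(\theta,\xi)$. When the perturbation is chosen by the user, it may be taken to be a deterministic signal $\xi(t)\in\R^m$. This leads to the \emph{quasi-stochastic approximation} algorithm
\begin{equation}
\tfrac{d}{dt}\theta(t)=a(t)f(\theta(t),\xi(t)),\qquad t\ge0,
\label{e:qsa}
\end{equation}
in which $a$ is a vanishing gain and $\barf(\theta)$ is the time average of $f(\theta,\xi(t))$. The algorithm is designed to imitate the averaged ordinary differential equation (ODE)
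\begin{equation}
\tfrac{d}{du}\chi(u)=\barf(\chi(u)).
\label{e:ode}
\end{equation}

The theory of Bernstein et al.~\cite{BCCDMM} consists of two theorems. Their Theorem~4.1 gives $\theta(t)\to\theta^*$. Their Theorem~4.3, to which their title refers, identifies the error of a linear model to order $1/t$. Both are proved below, as Theorems~\ref{t:conv} and~\ref{t:rate}. The proofs use only elementary ODE theory, including Gronwall's inequality.

\subsection{Contributions}

\paragraph{Convergence}
The proof in \cite{BCCDMM} has two stages, supported by six lemmas and a proposition in its appendix. The first stage establishes ultimate boundedness. It transfers a Lyapunov drift condition to \eqref{e:qsa} by a short-horizon comparison with \eqref{e:ode}, estimates return times, and constructs an absorbing set. The second stage uses boundedness to make another comparison with \eqref{e:ode}, on long horizons.

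Here there is one comparison. Put $\theta^*=0$, and let $x$ be the algorithm on the time scale of \eqref{e:ode}. We show that for each $\varepsilon>0$ there are $T>0$ and $u_0$ such that
\begin{equation}
\|x(u+T)\|\le 2\varepsilon\,(1+\|x(u)\|),\qquad u\ge u_0.
\label{e:key}
\end{equation}
Convergence follows at once. Both the Lyapunov function and the averaging of the noise are applied only along solutions of \eqref{e:ode}, whose size and speed are known in advance. For this reason no growth bound, drift condition, return time or absorbing set is needed for \eqref{e:qsa}.

\paragraph{Rate of convergence}
In \cite{BCCDMM} the coupling formula is derived from the dynamics of two scaled error processes, and an integration by parts against a two-parameter transition matrix. We observe that the response of the algorithm to the noise is the second derivative of a function $z$ that solves an equation of the same type. The equation for $z$, differentiated once, \emph{is} the coupling formula. What remains is to bound one convolution with a bounded input.

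\subsection{Literature review}

The closest work is \cite{BCCDMM}, which builds on \cite{SM}. Its convergence theory is reviewed and extended in \cite{CDBM} and \cite[Ch.~4]{Meyn}, where boundedness remains a separate step. These references also obtain rates for nonlinear models, under additional smoothness assumptions. The perturbative mean flow of Lauand and Meyn \cite{LM1,LM2} uses Poisson's equation to write the leading noise term as a second derivative, and is applied once boundedness is known. Section~\ref{s:var} is related in spirit, but it writes the solution itself as a second derivative. It rests on the classical fact that differentiation shifts the exponent of an Euler--Cauchy equation.

The tools behind \eqref{e:key} also have a history. Freezing the state on short intervals is standard in averaging theory, and so is evaluating the oscillating term along the averaged solution; see \cite[Ch.~7]{FW}, and \cite{Art} for other simple proofs of the averaging principle. That stability of an averaged system yields semi-global practical stability is shown in \cite{TPA}, and a proof by repeated finite-horizon comparison is given in \cite{MA}. Measuring the error relative to the size of the state is the idea behind the Borkar--Meyn theorem \cite{BM}. It is used for QSA in \cite{LM2}, along with exponential decay of the averaged flow outside a ball. The frozen-state estimate \eqref{e:frozen} is a version of the law of large numbers in \cite{BCCDMM}, and is reproved here. For martingale noise and square-summable step sizes, Vidyasagar \cite{Vid} obtains boundedness and convergence from a single $C^2$ Lyapunov function. The contribution of the present proof is an arrangement of the averaging argument in which the stability stage of \cite{BCCDMM} is unnecessary.

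\paragraph*{Organization}
Section~\ref{s:ex} gives an example that suggests the proof of the rate theorem. Section~\ref{s:main} contains the two theorems and their proofs, and Section~\ref{s:concl} concludes. Two lemmas are proved in the Appendix.

\section{Motivational Example}
\label{s:ex}

In quasi Monte-Carlo estimation of a mean with gain $\gamma/(1+t)$, the error solves $(1+t)\theta'=-\gamma\theta+\xi$, where $\xi$ is $\gamma$ times the centered observation. Denote
\begin{equation}
\xiI(t)=\int_0^t\xi(r)\,dr,\qquad \xiII(t)=\int_0^t\xiI(r)\,dr .
\label{e:integrals}
\end{equation}
For $\gamma=2$ the equation reads $[(1+t)^2\theta]'=(1+t)\xi$, so that
\[
\theta(t)-\frac{\theta(0)}{(1+t)^2}
=\frac{\xiI(t)}{1+t}-\frac{\xiII(t)}{(1+t)^2}
=\frac{d}{dt}\,\frac{\xiII(t)}{1+t}.
\]
The response to the noise is thus $z''$, where $(1+t)z'=\xiII$. For any other $\gamma$ it suffices to add $(2-\gamma)z$ to the right side of this last equation, as shown in Section~\ref{s:var}.

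\section{Convergence Analysis}
\label{s:main}

\subsection{Assumptions for convergence}

Let $\phi_u(y)$ be the solution of \eqref{e:ode} at time $u$ with initial state $y$, and let $\tilf(y,\xi)=f(y,\xi)-\barf(y)$. In this notation the hypotheses of \cite{BCCDMM} are as follows.

\smallskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[(A1)] The equilibrium $\theta^*$ of \eqref{e:ode} is globally asymptotically stable.

\item[(A2)] For some continuous $V\colon\R^d\to\R_+$ and some $c_0>0$,
\[
V(\phi_T(y))\le V(y)-T\|y\|,\qquad \|y\|>c_0,\quad 0\le T\le1 .
\]

\item[(A3)] For some $b_0<\infty$,
\[
\Bigl\|\int_0^t\tilf(y,\xi(r))\,dr\Bigr\|\le b_0(1+\|y\|),\qquad y\in\R^d,\quad t>0 .
\]

\item[(A4)] The functions $V$, $\barf$ and $f(\cdot,\xi)$, $\xi\in\R^m$, have a common Lipschitz constant $L$.

\item[(A5)] The gain $a$ is non-increasing, tends to zero, and satisfies $\int_0^\infty a(t)\,dt=\infty$.
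\end{itemize}

Assumption (A3) presupposes that $t\mapsto f(y,\xi(t))$ is locally integrable. Together with (A4), this gives a unique locally absolutely continuous solution of \eqref{e:qsa} on $[0,\infty)$ for each $\theta(0)$.

By (A5) the gain is positive, and $g(t)=\int_0^ta(r)\,dr$ is an increasing bijection of $[0,\infty)$. Define $x=\theta\circ g^{-1}$, $\zeta=\xi\circ g^{-1}$ and $\alpha=a\circ g^{-1}$. Then $\alpha(u)\downarrow0$, and \eqref{e:qsa} becomes
\begin{equation}
\tfrac{d}{du}x(u)=f(x(u),\zeta(u)).
\label{e:scaled}
\end{equation}

We may take $\theta^*=0$. Indeed, if $\|y\|>c_0+2\|\theta^*\|$, then $\|y+\theta^*\|>\max(c_0,\|y\|/2)$. So the translated system satisfies (A2) with the function $2V(\cdot+\theta^*)$, and (A3)--(A4) with larger constants. With this normalization $\|\barf(y)\|\le L\|y\|$, and hence
\begin{equation}
\|\phi_u(y)\|\le e^{Lu}\|y\|,\qquad u\ge0 .
\label{e:growth}
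\end{equation}

\subsection{Convergence}

\begin{theorem}
\label{t:conv}
If (A1)--(A5) hold, then every solution of \eqref{e:qsa} satisfies $\theta(t)\to\theta^*$ as $t\to\infty$.
\end{theorem}

The two lemmas below each supply one half of \eqref{e:key}. The first involves only the averaged ODE, and the second makes no use of stability. They are proved in the Appendix.

\begin{lemma}
\label{l:flow}
For each $\varepsilon>0$ there is $T>0$ such that
\[
\|\phi_T(y)\|\le\varepsilon(1+\|y\|),\qquad y\in\R^d .
\]
\end{lemma}

\begin{lemma}
\label{l:track}
For each $\varepsilon>0$ and $T>0$ there is $u_0$ such that every solution of \eqref{e:scaled} satisfies
\[
\|x(u+T)-\phi_T(x(u))\|\le\varepsilon(1+\|x(u)\|),\qquad u\ge u_0 .
\]
\end{lemma}

\smallskip\noindent\emph{Proof of Theorem~\ref{t:conv}:}
Fix $0<\varepsilon<1/2$. Take $T$ from Lemma~\ref{l:flow} and then $u_0$ from Lemma~\ref{l:track}. Adding the two bounds gives \eqref{e:key}, and iteration gives
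\[
\|x(u+nT)\|\le\frac{2\varepsilon}{1-2\varepsilon}+(2\varepsilon)^n\|x(u)\|,
\qquad u\in[u_0,u_0+T],\quad n\ge0 .
\]
The continuous function $x$ is bounded on $[u_0,u_0+T]$, so $\limsup_{u\to\infty}\|x(u)\|\le2\varepsilon/(1-2\varepsilon)$. Let $\varepsilon\downarrow0$. \done

\subsection{Variance}
\label{s:var}

The rate theorem of \cite{BCCDMM} concerns the following linear model.
\begin{itemize}
\item[(A6)] We have $f(\theta,\xi)=A\theta+\xi$ and $a(t)=1/(1+t)$, where (i) every eigenvalue of $A$ has real part less than $-1$, and (ii) the signal $\xi$ and its integrals $\xiI$, $\xiII$ in \eqref{e:integrals} are bounded.
\end{itemize}
Here $\barf(\theta)=A\theta$ and $\theta^*=0$, so the scaled error is $\nu(t)=(1+t)\theta(t)$. Let $\barA=I+A$, and fix any $\varepsilon_S>0$ such that every eigenvalue of $\barA$ has real part less than $-\varepsilon_S$. For a matrix $B$ write $(1+t)^B=\exp(B\log(1+t))$. The matrix denoted $S(t;0)$ in \cite{BCCDMM} is $(1+t)^{\barA}$.

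\begin{theorem}
\label{t:rate}
Assume (A6), and let $\delta=\min(\varepsilon_S,1)$. There is a constant $C$, independent of $\theta(0)$, such that
\begin{equation}
\Bigl\|\theta(t)-\frac{\xiI(t)+(1+t)^{\barA}\theta(0)}{1+t}\Bigr\|\le\frac{C}{(1+t)^{1+\delta}},\qquad t\ge0 .
\label{e:rate}
\end{equation}
In particular,
\begin{equation}
\nu(t)=\xiI(t)+O\Bigl(\frac{1+\|\theta(0)\|}{(1+t)^{\delta}}\Bigr).
\label{e:couple}
\end{equation}
\end{theorem}

The $1/t$ rate is contained in \eqref{e:couple}, which gives $\limsup_{t\to\infty}t\|\theta(t)\|\le\sup_t\|\xiI(t)\|$ for every initial condition.

\smallskip\noindent\emph{Proof of Theorem~\ref{t:rate}:}
Define $z$ by $z(0)=0$ and the first of the following equations. The other two are its successive derivatives, the last holding almost everywhere:
\begin{align}
(1+t)z'&=(A+2I)z+\xiII, \label{e:z0}\\
(1+t)z''&=(A+I)z'+\xiI, \label{e:z1}\\
(1+t)z'''&=Az''+\xi. \label{e:z2}
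\end{align}
Setting $t=0$ in \eqref{e:z0} and \eqref{e:z1} gives $z'(0)=z''(0)=0$. The function $z''$ is locally Lipschitz by \eqref{e:z1}, and solves \eqref{e:qsa} by \eqref{e:z2}. Therefore $\theta(t)=z''(t)+(1+t)^A\theta(0)$, and \eqref{e:z1} becomes the exact coupling formula
\begin{equation}
\nu(t)=\xiI(t)+(1+t)^{\barA}\theta(0)+\barA z'(t).
\label{e:exact}
\end{equation}

It remains to bound $z'$. Put $\beta=\sup_t\|\xiII(t)\|$ and $\kappa=\int_0^\infty\|e^{(\barA+\delta I)v}\|\,dv$. The latter is finite because $\barA+\delta I$ is Hurwitz. In the variable $u=\log(1+t)$, equation \eqref{e:z0} has constant coefficients. Since $\delta\le1$,
\[
\|z(t)\|=\Bigl\|\int_0^u e^{(1-\delta)v}\,e^{(\barA+\delta I)v}\,\xiII(e^{u-v}-1)\,dv\Bigr\|
\le\beta\kappa\,(1+t)^{1-\delta}.
\]
Substitution in \eqref{e:z0} yields $\|z'(t)\|\le\beta(1+\kappa\|A+2I\|)(1+t)^{-\delta}$. So \eqref{e:exact} gives \eqref{e:rate} with $C=\beta\|\barA\|(1+\kappa\|A+2I\|)$. Finally, \eqref{e:couple} holds because $(1+t)^{\barA+\delta I}$ is bounded. \done

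\smallskip\noindent\emph{Constants of integration.}
For $\xi(t)=\sin t$ we have $\xiII(t)=t-\sin t$, so (A6ii) fails. The proof covers such signals as well. Replace $\xiI,\xiII$ by any bounded successive primitives $\eta_1,\eta_2$ of $\xi$. The only change is that $z''(0)=\eta_1(0)+\barA\eta_2(0)$ must be subtracted from $\theta(0)$ in \eqref{e:exact}. Hence \eqref{e:couple} holds with $\eta_1$ in place of $\xiI$. This applies to every finite sum of sinusoids with non-zero frequencies.

\section{Conclusion}
\label{s:concl}

The convergence theorem of \cite{BCCDMM} reduces to the inequality \eqref{e:key}, and the rate theorem to the identity \eqref{e:exact}. The two arguments differ in scope:
\begin{itemize}
\item[(i)] The proof of \eqref{e:key} uses (A2) only for $T=1$, and uses $a(t)\to0$ only to make the gain small. For each $\varepsilon<1/2$ it therefore gives $\limsup_{t\to\infty}\|\theta(t)-\theta^*\|\le2\varepsilon/(1-2\varepsilon)$ for all sufficiently small constant gains. Sharper constant-gain bounds are known for smooth models \cite{LM2}.

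\item[(ii)] The identity \eqref{e:exact} relies on linearity and on $1/a(t)$ being affine in $t$. It does not replace the nonlinear rate theory of \cite{CDBM,LM1}.
\end{itemize}

\section*{Appendix}

Gronwall's inequality is used in the following form. If a continuous function $h\ge0$ satisfies $h(v)\le c+L\int_u^vh(w)\,dw$ on $[u,u+T]$, then $h(u+T)\le ce^{LT}$.

\subsection*{A. Proof of Lemma~\ref{l:flow}}

Let $D=\{y:\|y\|\le c_0\}$. By stability, there is an open set $U\ni0$ from which all solutions of \eqref{e:ode} remain within $\varepsilon$ of the origin. By global attraction the open sets $\phi_v^{-1}(U)$, $v\ge0$, cover $D$, and by compactness finitely many suffice. So there is $\tau\ge0$ such that
\begin{equation}
\|\phi_v(y)\|\le\varepsilon,\qquad y\in D,\quad v\ge\tau .
\label{e:inside}
\end{equation}

Let $K=L+V(0)/c_0$. For $y\notin D$, assumption (A2) with $T=1$ and $V\ge0$ give $\|y\|\le V(y)$, while (A4) gives $V(y)\le K\|y\|$. Thus $K\ge1$, and (A2) yields
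\[
V(\phi_1(y))\le(1-1/K)V(y),\qquad y\notin D .
\]

Choose an integer $n\ge1$ with $e^{L\tau}(1-1/K)^nK\le\varepsilon$, and set $T=n+\tau$. Let $y\in\R^d$. If one of the points $\phi_0(y),\phi_1(y),\dots,\phi_n(y)$ lies in $D$, then $\|\phi_T(y)\|\le\varepsilon$ by \eqref{e:inside}. If none does, then by \eqref{e:growth}
\[
\|\phi_T(y)\|\le e^{L\tau}V(\phi_n(y))\le e^{L\tau}(1-1/K)^nK\|y\|\le\varepsilon\|y\| .
\]
\done

\subsection*{B. Proof of Lemma~\ref{l:track}}

Fix $u\ge0$. For any $y\in\R^d$ and any bounded interval $J\subset[u,\infty)$, the substitution $w=g(t)$ and Fubini's theorem give
\begin{equation}
\Bigl\|\int_J\tilf(y,\zeta(w))\,dw\Bigr\|
=\Bigl\|\int_0^{\alpha(u)}\!\!\int_{\{t\in g^{-1}(J)\,:\,a(t)>s\}}\tilf(y,\xi(t))\,dt\,ds\Bigr\|
\le2b_0\,\alpha(u)\,(1+\|y\|).
\label{e:frozen}
\end{equation}
For the inequality, note that the inner domain is an interval because $a$ is monotone, and apply (A3) at its two endpoints.

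Let $\chi(w)=\phi_{w-u}(x(u))$ and $M=e^{LT}(1+\|x(u)\|)$. By \eqref{e:growth}, on $[u,u+T]$ we have $1+\|\chi\|\le M$ and $\|\chi'\|\le LM$. For $v$ in this interval,
\begin{equation}
x(v)-\chi(v)=\int_u^v\bigl[f(x(w),\zeta(w))-f(\chi(w),\zeta(w))\bigr]\,dw+\int_u^v\tilf(\chi(w),\zeta(w))\,dw .
\label{e:split}
\end{equation}

Divide $[u,u+T]$ into $N$ equal intervals. In the last integral of \eqref{e:split}, replace $\chi$ on each interval by its value at the left endpoint. This moves $\chi$ by at most $LMT/N$. Since $\tilf(\cdot,\xi)$ is $2L$-Lipschitz, the integral changes by at most $2L^2T^2M/N$. The new integral is a sum of at most $N$ terms, each of norm at most $2b_0\alpha(u)M$ by \eqref{e:frozen}. Consequently,
\[
\|x(v)-\chi(v)\|\le L\int_u^v\|x(w)-\chi(w)\|\,dw+2M\Bigl(\frac{L^2T^2}{N}+Nb_0\,\alpha(u)\Bigr),
\]
and Gronwall's inequality gives
\[
\|x(u+T)-\phi_T(x(u))\|\le2e^{2LT}\Bigl(\frac{L^2T^2}{N}+Nb_0\,\alpha(u)\Bigr)(1+\|x(u)\|).
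\]
Since $\alpha(u)\to0$, we can choose first $N$ and then $u_0$ so that the coefficient of $1+\|x(u)\|$ is at most $\varepsilon$ for all $u\ge u_0$. \done

\end{document}
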